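\documentclass[a4paper,10pt]{article}
\usepackage{a4wide,amsmath,amsthm,amssymb,algorithm,float}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Vol}{\operatorname{Vol}}

\title{Diffusion smoothing removes the poor local maxima of the lattice sphere packing problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the lattice sphere packing problem in $\R^n$ when the gradient is replaced by a Gaussian average of function values, as proposed by Almeida Gomez, Silva Neto and Zubelli. The Hermite invariant has local maxima of value less than $2$ in every dimension, while its global maximum has order $n$. We prove that, after smoothing with random linear maps of distortion $1+O(\eps)$, every local maximum has Hermite invariant at least $c\,\eps^2n/\log^2(1/\eps)$. For fixed $\eps$, every local maximum is therefore optimal up to a factor independent of the dimension. The gradient flow reaches this level from almost every lattice, and a derivative-free algorithm reaches it with polynomially many function evaluations. We determine, up to a factor $\sqrt{\log n}$, the bandwidth at which the maxima of bounded Hermite invariant disappear. We also prove that for each $\eta>0$ there is a $K$ such that, in all large dimensions, any lattice that cannot be improved by a map of distortion at most $K$ has density at least $(2+\eta)^{-n}$.
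\end{abstract}

\noindent\textbf{Mathematics Subject Classification:} Primary: 11H31, 90C26, 90C56; Secondary: 52C17, 52A23, 65K05.

\section{Introduction}

An ascent method only sees a neighborhood of its current point, so what it can guarantee depends on the worst local maximum of the objective function. The search for dense lattice packings of spheres is a classical problem in which this guarantee is very poor. Let $L\subset\R^n$ be a lattice with covolume $\det L$, whose shortest nonzero vectors have length $\lambda(L)$. Its Hermite invariant and its packing density are
$$\gamma(L)=\frac{\lambda(L)^2}{(\det L)^{2/n}},\qquad \Delta_L=\Vol(B(0,1))\left(\frac{\gamma(L)}{4}\right)^{n/2}.$$
Minkowski's theorem gives $\gamma(L)\le n$. The Minkowski--Hlawka theorem provides lattices with $\gamma(L)\ge(1-o(1))\,n/(2\pi e)$, which corresponds to the density $2^{-n+o(n)}$. On the other hand, the root lattices $A_n$ and $D_n$ are local maxima with $\gamma<2$, and their density is $n^{-n/2+o(n)}$. See Refs.~\cite{CS,Martinet}. Local maxima are also numerous: there are $7\,338\,582$ of them in dimension $9$~\cite{DW}.

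Almeida Gomez, Silva Neto and Zubelli~\cite{ASZ} proposed to treat this non-differentiable problem with a gradient estimate taken from diffusion-map theory. They draw Gaussian samples around the current basis, retract them to $SL(n)$, and average the increments of the objective against a vector-valued kernel of bandwidth $t$. Starting from $\Z^n$, their experiments approach the best lattice densities in dimensions $2$ to $5$. Their analysis concerns the limit $t\to0$, and leaves open the global behavior of the operator for a fixed $t$. In particular, it does not say how dense the output is.

In this article we answer the latter question, in all large dimensions, for a basis-independent form of their operator. We show that the bandwidth changes the set of local maxima, and that a suitable choice eliminates all the poor ones. If $t=\eps/\sqrt n$, then the sampled lattices differ from the current one by a distortion $1+O(\eps)$, and every local maximum of the smoothed objective satisfies
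$$\gamma(L)\ \ge\ \frac{c\,\eps^2}{\log^2(1/\eps)}\;n .$$
For fixed $\eps$, the order $n$ is the best possible. Moreover, the bound tends to infinity as soon as $tn/\log n\to\infty$, whereas we prove that $D_n$ remains a local maximum for $t\le c\sqrt{\log n}/n$.

The same approach gives a statement that involves no smoothing. A lattice that cannot be improved by a linear map of distortion $1+\eps$ obeys the same lower bound. If the allowed distortion is a large constant, then the lattice comes arbitrarily close to the Minkowski--Hlawka exponent. To our knowledge, no family of lattices with a better exponent is known.

We are not aware of an earlier result that bounds every local optimum in this way. Local and randomized searches have been studied numerically up to dimension $19$ in Refs.~\cite{AS,MT}. Ref.~\cite{AS} reports signs of glassy behavior, and its data do not decide whether the typical density found decays exponentially or superexponentially. Klartag~\cite{Klartag} constructed lattices of density $cn^22^{-n}$ by running a constrained Brownian motion on a lattice selected by a mean value argument. We use the principle behind his construction, namely that a random deformation gains volume at second order. In our problem, however, the lattice is arbitrary, and no mean value formula is available. Eskin and Margulis~\cite{EM} proved that random walks drive any lattice into a compact set, with constants that depend on the dimension.

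Our proof has two parts. The first is an estimate for partial traces of the Hessian. It shows that, at a local maximum, every quotient of the lattice has many short vectors. The full trace of a Hessian was used to exclude local maxima of a different function in Ref.~\cite[Section 7]{RS}. Here it is not enough, because one dense sublattice may supply all the short vectors. The second part converts short vectors into a bound for the covolume. It rests on the reverse Minkowski theory of Regev and Stephens-Davidowitz~\cite{RS}, in a form with no logarithm of the dimension.

The paper is arranged as follows. Section~\ref{sec:diff} defines the operator and states the main result, Theorem~\ref{main}. Section~\ref{sec:flow} treats the gradient flow, and Section~\ref{sec:alg} a sampling algorithm. Section~\ref{sec:app} contains the theorem on bounded distortion and the analysis of $D_n$. The main result is proved in Appendices~\ref{appA} and~\ref{appB}.

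\section{Diffusion-Maps on the space of lattices}\label{sec:diff}

The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout the article, $n$ is larger than an absolute constant. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the norm associated with $\langle X,X'\rangle=\tr(X^TX')$. The \emph{distortion} of an invertible matrix is $\kappa(A)=\|A\|\,\|A^{-1}\|$. Our objective function is $f=\frac12\log\gamma$. It is invariant under orthogonal maps and dilations, and
\begin{equation}\label{lip}
|f(AL)-f(L)|\le\log\kappa(A).
\end{equation}

We fix
$$0<\eps\le\tfrac1{100},\qquad t=\eps/\sqrt n,\qquad Y=I+tZ,$$
where $Z$ is an $n\times n$ matrix of independent standard normal variables. The smoothed objective is
$$\Phi_t(L)=\E f(YL).$$
For a matrix $X$ and a symmetric matrix $H$, we define its gradient and Hessian by
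$$\langle\nabla\Phi_t(L),X\rangle=\frac{d}{ds}\Big|_{s=0}\Phi_t(e^{sX}L),\qquad \nabla^2\Phi_t(L)[H]=\frac{d^2}{ds^2}\Big|_{s=0}\Phi_t(e^{sH}L).$$

We shall often use the two estimates
\begin{equation}\label{tails}
\PP\big(\|tZ\|>\tfrac1{10}\big)\le e^{-c/t^2},\qquad \PP\big(\|Y^{-1}\|>x\big)\le\frac{n^{3/2}}{tx}.
\end{equation}
The first follows from the standard bound $\PP(\|Z\|>2\sqrt n+x)\le e^{-x^2/2}$. For the second, let $d_i$ be the distance from the $i$-th column of $Y$ to the span of the other columns. Then $\PP(d_i<y)\le y/t$ and $\|Y^{-1}\|\le\sqrt n/\min_id_i$. Observe also that $n\le t^{-2}$, so any fixed power of $n$ is at most $t^{-C}$.

\begin{lem}\label{score}
Let $\phi$ be a measurable function on matrices with $|\phi(M)|=O(1+\|M\|+\log^+\|M^{-1}\|)$. Then $A\mapsto\E\phi(YA)$ is real analytic on $GL(n)$, and
$$\frac{d^k}{ds^k}\Big|_{s=0}\E\phi(Ye^{sX})=\E[w_k(X)\phi(Y)],\qquad k=1,2,3.$$
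Here $w_k(X)$ is a polynomial in $Z$ with mean zero and $L^2$ norm at most $t^{-C}\|X\|_F^k$. If we set
$$\Sigma=t^{-1}Y^TZ-nI=t^{-2}(Y-I)+(Z^TZ-nI),$$
then $w_1(X)=\langle\Sigma,X\rangle$ and $w_2(X)=\langle\Sigma,X\rangle^2-t^{-2}\|YX\|_F^2-t^{-1}\langle Z,YX^2\rangle$.
\end{lem}

\begin{proof}
Up to a constant factor, the density of $YA$ at $M$ is
$$|\det A|^{-n}\exp\big(-\|MA^{-1}-I\|_F^2/2t^2\big).$$
Near each real invertible $A$, this expression extends holomorphically in $A$ and keeps its Gaussian decay in $M$. The function $\phi$ is integrable against every Gaussian. This proves analyticity and allows us to differentiate under the integral. With $A=e^{sX}$, the weight $w_k$ is the $k$-th derivative of the density divided by the density. It has degree at most $2k$ and coefficients bounded by $t^{-C}\|X\|_F^k$. The choice $\phi=1$ shows that its mean is zero.
\end{proof}

The law of $Y$ is invariant under orthogonal conjugation. Hence $\Phi_t$ has the same invariances as $f$, and $\nabla\Phi_t$ is symmetric and traceless. Eqs.~\eqref{lip} and~\eqref{tails} give
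\begin{equation}\label{close}
|\Phi_t-f|\le\E\log\kappa(Y)\le C\eps ,
\end{equation}
and Lemma~\ref{score} gives
\begin{equation}\label{grad}
\nabla\Phi_t(L)=\E\big[\Sigma\,(f(YL)-f(L))\big].
\end{equation}

The term $t^{-2}(Y-I)$ of $\Sigma$ is the vector-valued weight of Ref.~\cite{ASZ}. Eq.~\eqref{grad} differs from the estimator used there in three respects. We take the logarithm of the objective. We perturb a basis $B$ to $(I+tZ)B$ instead of $B+tZ$, so that the result depends only on the lattice. Finally, we compute the weight before retracting to $SL(n)$ and add the term $Z^TZ-nI$. This term has relative size $O(\eps)$, and it makes the field an exact gradient.

We call a lattice \emph{almost maximal} for $\Phi_t$ if
\begin{equation}\label{almost}
\|\nabla\Phi_t(L)\|\le\frac1{10n}\qquad\text{and}\qquad\nabla^2\Phi_t(L)[H]\le\frac{\|H\|_F^2}{10n}\quad\text{for all symmetric }H.
\end{equation}
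Every local maximum of $\Phi_t$ is almost maximal.

\begin{thm}\label{main}
Let $0<\eps\le1/100$ and $t=\eps/\sqrt n$. Every lattice $L\subset\R^n$ that is almost maximal for $\Phi_t$ satisfies
\begin{equation}\label{bound}
\gamma(L)\ge\frac{c\,\eps^2}{\log^2(1/\eps)}\;n .
\end{equation}
\end{thm}

The proof goes through the following notion. A sublattice $F\subset L$ is \emph{primitive} if $F=L\cap\operatorname{span}F$. In that case, $L/F$ denotes the orthogonal projection of $L$ onto $F^\perp$, which is a lattice. We set
$$N_F=\#\{u\in L/F:\ |u|\le2\lambda(L)\}.$$
For $0<\delta\le1$, we say that $L$ is \emph{$\delta$-crowded} if
\begin{equation}\label{crowded}
\log N_F\ge\delta n\,(j/n)^4
\end{equation}
for every primitive sublattice $F$ with $j=\dim F^\perp\ge1$.

\begin{prop}\label{maxcrowd}
A lattice that is almost maximal for $\Phi_t$ is $c\eps^2$-crowded.
\end{prop}

\begin{prop}\label{crowddense}
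Let $L$ be a $\delta$-crowded lattice of covolume one, and let $r_n=\sqrt{n/(2\pi e)}$.
\begin{enumerate}
\item[(a)] We have $\gamma(L)\ge c\,\delta n/\log^2(2/\delta)$.
\item[(b)] For each $\eta>0$ there is $R_0\ge1$, depending only on $\delta$ and $\eta$, such that
$$\#\{v\in L:\ |v|\le Rr_n\}\le e^{\eta n}R^n\qquad\text{for all }R\ge R_0 .$$
\end{enumerate}
\end{prop}

Theorem~\ref{main} follows from Proposition~\ref{maxcrowd}, proved in Appendix~\ref{appB}, and part (a) of Proposition~\ref{crowddense}, proved in Appendix~\ref{appA}. Part (b) is used in Section~\ref{sec:app}.

\section{Flows on the space of lattices}\label{sec:flow}

Let $\mathcal M=SL(n,\R)/SL(n,\Z)$ be the manifold of lattices of covolume one. We give it the complete Riemannian metric for which $s\mapsto e^{sX}L$ has speed $\|X\|_F$. The Riemannian gradient of $\Phi_t$ is then given by Eq.~\eqref{grad}. It is bounded, so its flow exists for all times.

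\begin{prop}\label{flow}
Every trajectory $(L_s)_{s\ge0}$ of the ascending gradient flow of $\Phi_t$ converges, and satisfies $\gamma(L_s)\ge e^{-C\eps}\gamma(L_0)$ for all $s$. For almost every $L_0\in\mathcal M$, the limit satisfies Inequality~\eqref{bound}.
\end{prop}

\begin{proof}
The function $\Phi_t(L_s)$ is nondecreasing, so the lower bound follows from Eq.~\eqref{close}. By Mahler's criterion, the trajectory stays in a compact set. \L ojasiewicz's theorem~\cite{Loj} states that such a trajectory of an analytic gradient field converges to a critical point.

Suppose that a critical point violates~\eqref{bound}. By Theorem~\ref{main}, the Hessian has a positive eigenvalue there. Hence the differential of the time-one map has an eigenvalue larger than $1$. For a $C^1$ diffeomorphism, the points whose orbits converge to fixed points of this kind form a null set~\cite{Lee}.
\end{proof}

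Thus, for fixed $\eps$, almost every lattice is deformed continuously into one whose packing radius is optimal up to a constant factor. Along the way, the radius never falls by more than a fraction $O(\eps)$.

\section{Algorithm Development}\label{sec:alg}

The exceptional set in Proposition~\ref{flow} can contain $\Z^n$, which is a critical point by symmetry. The same samples that estimate the gradient also estimate the Hessian, and this allows us to leave such points.

\begin{algorithm}[H]
\caption{Diffusion-map ascent for lattice packings}\label{alg}
\textbf{input} Lattice $L=L_0$, bandwidth $t$, sample size $m$, step size $s$.\\
\textbf{repeat}
\begin{enumerate}
\item Draw $m$ independent copies of $Y$.
\item Let $\mathcal V$ be the symmetric part of the sample mean of $\Sigma\,(f(YL)-f(L))$. Let $\mathcal Q[H]$ be the sample mean of $w_2(H)(f(YL)-f(L))$, a quadratic form on symmetric matrices.
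\item \textbf{if} $\|\mathcal V\|_F\ge1/(20n)$, set $H\gets\mathcal V/\|\mathcal V\|_F$.
\item \textbf{else if} $\mathcal Q$ has an eigenvalue at least $1/(20n)$, let $H$ be a corresponding eigenvector with $\|H\|_F=1$ and $\langle\mathcal V,H\rangle\ge0$.
\item \textbf{else return} $L$.
\item $L\gets e^{sH}L$.
\end{enumerate}
\end{algorithm}

\begin{prop}
For every $L_0$ there are choices of $m$ and $s$ for which, with probability at least $0.99$, Algorithm~\ref{alg} returns a lattice satisfying~\eqref{bound} after at most
$$t^{-C}\big(1+\log(n/\gamma(L_0))\big)^2$$
evaluations of $f$.
\end{prop}

\begin{proof}
By Lemma~\ref{score} and Eqs.~\eqref{lip} and~\eqref{tails}, the second and third derivatives of $s\mapsto\Phi_t(e^{sH}L)$ are bounded by $M=t^{-C}$, uniformly in $L$, $s$ and $\|H\|_F=1$. Set
$$s=\frac1{400nM},\qquad\theta=\frac s{400n}.$$
Call an iteration \emph{accurate} if $\mathcal V$ and $\mathcal Q$ have error at most $\theta$ on every $H$ with $\|H\|_F=1$. In an accurate iteration, the directions chosen in steps 3 and 4 increase $\Phi_t$ by at least
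$$\frac s{40n}-\frac{Ms^2}2\qquad\text{and}\qquad-\theta s+\frac{s^2}{80n}-\frac{Ms^3}6,$$
respectively. Both numbers exceed $s^2/(200n)$. If an accurate iteration reaches step 5, then $L$ is almost maximal, and Theorem~\ref{main} applies.

By Eq.~\eqref{close} and the bound $\gamma\le n$, the total increase of $\Phi_t$ is at most $\frac12\log(n/\gamma(L_0))+C$. Hence a run of accurate iterations stops within $T=t^{-C}(1+\log(n/\gamma(L_0)))$ iterations. The sampled quantities have second moments at most $t^{-C}$. By Chebyshev's inequality, a sample size $m=t^{-C}T$ makes each iteration accurate with conditional probability at least $1-1/(100T)$.
\end{proof}

Each evaluation of $f$ is a shortest vector computation. The proposition bounds the number of these computations, and not their cost.

\section{Applications to the sphere packing problem}\label{sec:app}

\subsection{Lattices that are optimal under bounded distortion}

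We call a lattice $L$ \emph{$K$-optimal} if $\gamma(AL)\le\gamma(L)$ for every $A$ with $\kappa(A)\le K$. The local maxima of $\gamma$ are the lattices that are $K$-optimal for some $K>1$.

\begin{thm}\label{distortion}
Let $0<\eps\le1/100$ and $0<\eta<1$.
\begin{enumerate}
\item[(a)] Every $(1+\eps)$-optimal lattice satisfies Inequality~\eqref{bound}.
\item[(b)] There are $K$ and $n_1$, depending only on $\eps$ and $\eta$, with the following property. If $n\ge n_1$ and $L$ is either $(1+\eps)$-optimal or almost maximal for $\Phi_t$, then some $A$ with $\kappa(A)\le K$ satisfies
$$\gamma(AL)\ge(1-\eta)\frac n{2\pi e}.$$
\item[(c)] There are $K$ and $n_1$, depending only on $\eta$, such that every $K$-optimal lattice of dimension $n\ge n_1$ has density $\Delta_L\ge(2+\eta)^{-n}$.
\end{enumerate}
\end{thm}

We need two facts about a $j\times j$ matrix $Y'=I+\sigma Z'/\sqrt j$, where $Z'$ is standard Gaussian and $0<\sigma\le1/100$. For every unit vector $e$,
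\begin{equation}\label{gauss}
\PP\big(|Y'e|^2<1+\sigma^2/2\big)\le2e^{-c\sigma^2j},\qquad\E(\det Y')^2\le2 .
\end{equation}
Indeed, the event in the first estimate requires $\langle Z'e,e\rangle<-\sigma\sqrt j/8$ or $|Z'e|^2<3j/4$. For the second, distinct principal minors of $Z'$ are orthogonal in $L^2$. The expectation is therefore $\sum_k\binom jk k!\,(\sigma^2/j)^k\le(1-\sigma^2)^{-1}$.

\begin{lem}\label{optcrowd}
A $(1+\eps)$-optimal lattice is $c\eps^2$-crowded.
\end{lem}

\begin{proof}
Assume that $\lambda(L)=1$, and fix a primitive $F$ with $j=\dim F^\perp\ge1$. If $N_F=1$, then contracting $F^\perp$ by the factor $(1+\eps)^{-1}$ lowers the covolume and keeps all nonzero vectors of length at least $1$. Hence $N_F\ge2$. This gives $\log N_F\ge c\eps^2j$ when $\eps^2j$ is bounded by a constant. We may thus assume that $\eps^2j$ is large.

Let $\sigma=\eps/20$. Let $A$ be the identity on $\operatorname{span}F$ and $(1+\sigma^2/2)^{-1/2}Y'$ on $F^\perp$. With probability at least $1/2$, we have both $\|Z'\|\le3\sqrt j$ and $(\det Y')^2\le8$. On this event, $\kappa(A)\le1+\eps$, $\|A^{-1}\|\le2$ and $|\det A|<1$.

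Suppose that $2N_Fe^{-c\sigma^2j}<1/2$. By Eq.~\eqref{gauss}, some outcome in this event also satisfies $|Au|\ge|u|$ for all $u\in L/F$ with $|u|\le2$. Take a nonzero $v\in L$ with projection $u$. If $|u|\le2$, then $|Av|\ge|v|\ge1$. Otherwise $|Av|\ge|u|/2\ge1$. So $\gamma(AL)>\gamma(L)$, which is a contradiction. We conclude that $\log N_F\ge c\eps^2j\ge c\eps^2n(j/n)^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{distortion}]
Part (a) follows from Lemma~\ref{optcrowd} and Proposition~\ref{crowddense}.

In both cases of part (b), the lattice is $c\eps^2$-crowded. Normalize it to covolume one. Proposition~\ref{crowddense} provides $R_0$, and a number $a=a(\eps)\in(0,1]$ with $\lambda(L)\ge ar_n$. Let $A=Y_q\cdots Y_1$, where the factors are independent copies of $Y'$ with $j=n$ and $\sigma=1/100$. The integer $q$ will depend only on $\eps$ and $\eta$. With probability tending to $1$ as $n\to\infty$,
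\begin{equation}\label{Agood}
\kappa(A)\le2^q,\qquad\|A^{-1}\|\le2^q,\qquad|\det A|\le e^{\eta n}.
\end{equation}
The last bound holds because $\E(\det A)^2\le2^q$.

For each $v\ne0$, the ratio $|Av|/|v|$ is a product of $q$ independent copies of $|Y'e|$. The function $|x|^{2-n}$ is superharmonic, so $\E|Y'e|^{2-n}\le1$. Put $p=(n-2)/2$. We split according to the event in Eq.~\eqref{gauss} and apply the Cauchy--Schwarz inequality, to obtain
$$\E|Y'e|^{-p}\le(1+\sigma^2/2)^{-p/2}+\big(2e^{-c\sigma^2n}\big)^{1/2}\le e^{-cn}.$$
Let $r=e^{-2\eta}r_n$. Markov's inequality gives
\begin{equation}\label{twobounds}
\PP(|Av|\le r)\le\min\big\{(r/|v|)^pe^{-cqn},\ (r/|v|)^{n-2}\big\}.
\end{equation}

We sum this over the nonzero $v\in L$ with $|v|\le2^qr_n$. Longer vectors satisfy $|Av|>r$ whenever~\eqref{Agood} holds. By the first bound in~\eqref{twobounds}, the vectors with $|v|\le R_0r_n$ contribute at most $e^{\eta n}R_0^n\,a^{-n}e^{-cqn}$. We choose $q$ so that this is at most $e^{-n}$.

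The remaining vectors lie in at most $qn$ shells of the form $Rr_n<|v|\le e^{1/n}Rr_n$, with $R_0\le R\le2^q$. By Proposition~\ref{crowddense}(b) and the second bound in~\eqref{twobounds}, each shell contributes at most
$$e^{\eta n+1}R^n\,(e^{-2\eta}/R)^{n-2}\le C\,4^qe^{-\eta n}.$$
The whole sum thus tends to zero, uniformly in $L$. For large $n$, some $A$ satisfies~\eqref{Agood} and $\lambda(AL)>r$. It follows that $\gamma(AL)\ge e^{-6\eta}r_n^2$. Replacing $\eta$ by $\eta/6$ proves (b).

For part (c), apply (b) with $\eps=1/100$ and with $\eta/4$ in place of $\eta$, taking $K\ge2$. A $K$-optimal lattice is $(1+\eps)$-optimal, and so $\gamma(L)\ge\gamma(AL)\ge(1-\eta/4)r_n^2$. The result follows because $\Vol(B(0,r_n))^{1/n}\to1$ and $\frac12\sqrt{1-\eta/4}>(2+\eta)^{-1}$.
\end{proof}

\subsection{The lattice $D_n$ and the choice of the bandwidth}

Recall that $D_n$ consists of the integer vectors with even coordinate sum, and that $\gamma(D_n)<2$. We show that it survives when the scale of the search is too small.

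\begin{prop}\label{Dn}
The lattice $D_n$ is $\big(1+\frac1{9\sqrt n}\big)$-optimal. It is a local maximum of $\Phi_t$ for every $0<t\le c\sqrt{\log n}/n$.
\end{prop}

\begin{proof}
Let $\kappa(A)\le1+1/(9\sqrt n)$. After scaling, $A^TA=I+H$ with $\tr H=0$ and $\|H\|\le1/(3\sqrt n)$. Set
$$m=\max_{a\ne b}\big\{|H_{ab}|-\tfrac12(H_{aa}+H_{bb})\big\},\qquad d_a=H_{aa}+m .$$
The vectors $e_a\pm e_b$ show that $\lambda(AD_n)^2\le2(1-m)$. For $a\ne b$ we have $d_a+d_b\ge2|H_{ab}|\ge0$. Hence at most one $d_a$ is negative, and then it has the smallest modulus. This gives $\sum|d_a|\le3\sum d_a=3nm$. Since $\sum H_{aa}^2=\sum H_{aa}d_a$, we obtain
$$\|H\|_F^2\le\sum_a|d_a|\sum_b|H_{ab}|\le3nm\sqrt n\,\|H\|\le nm .$$
Therefore $\log\det(I+H)\ge-\|H\|_F^2\ge-nm$, and $\gamma(AD_n)\le(1-m)e^m\gamma(D_n)\le\gamma(D_n)$.

For the second statement, let $L=D_n/\sqrt2$. Let $U_1$ be the space of diagonal matrices, and $U_2$ the space of symmetric matrices with zero diagonal. The signed permutations preserve $L$. They act on the traceless part of $U_1$ and on $U_2$ by inequivalent nontrivial irreducible representations. Hence $\nabla\Phi_t(L)=0$, and the Hessian is a multiple of $\|\cdot\|_F^2$ on each of these two spaces, with no cross terms. The identity lies in its kernel. It thus suffices to prove that its traces on $U_1$ and $U_2$ are negative.

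We use Lemma~\ref{trunc} and its notation. Here $S=\{(\pm e_a\pm e_b)/\sqrt2: a\neq b\}$. Let $\pi_i$ be the orthogonal projection onto $U_i$, which satisfies $\|\pi_iM\|\le2\|M\|$. If $\|tZ\|\le1/10$, then $|\xi-v|\le Ct\|Z\|$. By Eq.~\eqref{tails}, the trace of the Hessian on $U_i$ is
\begin{equation}\label{Dntrace}
\E\langle(\pi_i\Sigma)v,\xi\rangle+O(1)=t^{-1}\alpha_i+O(n),\qquad\alpha_i=\E\langle(\pi_iZ)v,v\rangle .
\end{equation}
The variable defining $\alpha_1$ is at least $\min_aZ_{aa}$. The one defining $\alpha_2$ is at least the minimum of fewer than $n^2$ centered normal variables of variance $1/2$. Thus $\alpha_1,\alpha_2\ge-\sqrt{2\log n}$. On the other hand, $v$ minimizes $2\langle Zw,w\rangle+t|Zw|^2$ over $w\in S$, so
$$\alpha_1+\alpha_2\le\E\min_{w\in S}\langle Zw,w\rangle+t\,\E\max_{w\in S}\big||Zw|^2-n\big| .$$
The last term is $O(t\sqrt{n\log n})=o(1)$.

To estimate the minimum, take $\lfloor\sqrt n\rfloor$ disjoint groups of $\lfloor\sqrt n\rfloor$ indices. In each group, select the index $a$ with the smallest $Z_{aa}$. Among the selected indices, choose the pair and the sign that minimize $\pm(Z_{ab}+Z_{ba})/2$. The diagonal and off-diagonal entries are independent, so each of the two parts of $\langle Zw,w\rangle$ has expectation $-(1-o(1))\sqrt{\log n}$. Hence $\alpha_1+\alpha_2\le-(2-o(1))\sqrt{\log n}$, and
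$$\alpha_i\le-(2-\sqrt2-o(1))\sqrt{\log n},\qquad i=1,2 .$$
The traces in Eq.~\eqref{Dntrace} are therefore negative when $t\le c\sqrt{\log n}/n$.
\end{proof}

For $1/n\le t\le1/(100\sqrt n)$, Theorem~\ref{main} gives $\gamma(L)\ge c\,(tn/\log n)^2$ at every local maximum. So the maxima of bounded Hermite invariant disappear between the scales $\sqrt{\log n}/n$ and $(\log n)/n$ of the bandwidth. Likewise, they cease to be $(1+\eps)$-optimal at $\eps=n^{-1/2+o(1)}$.

\section{Conclusions}

We have shown that Gaussian sampling, introduced in Ref.~\cite{ASZ} to deal with the lack of derivatives, also yields a global guarantee for the lattice packing problem. With a bandwidth of order $n^{-1/2}$, every local maximum of the smoothed problem has a packing radius within a constant factor of the optimum. It also lies within bounded distortion of a lattice that nearly attains the Minkowski--Hlawka exponent. These results concern the quality of all local optima, and they do not improve the best known packing densities.

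Two questions remain open. Inequality~\eqref{bound} is sharp up to constants for fixed $\eps$, and up to logarithms for $\eps$ near $n^{-1/2}$, but we have no matching examples in between. We also do not know whether the local maxima of $\Phi_t$ themselves attain the Minkowski--Hlawka exponent for a fixed small $\eps$.

\appendix

\section{Review of lattice geometry and counting estimates}\label{appA}

A lattice is \emph{stable} if it has covolume one and all its sublattices have covolume at least one. We write
$$\rho_s(\Gamma)=\sum_{x\in\Gamma}e^{-\pi|x|^2/s^2}.$$
We denote by $V(\Gamma)$ the Voronoi cell of $\Gamma$, and by $\mu$ the Gaussian measure with density $e^{-\pi|x|^2}$ on its span. We use the following published results.

\begin{enumerate}
\item[(F1)] (\cite{Grayson}, \cite[Section 2]{RS}.) Every lattice has a canonical filtration $0=L_0\subset\dots\subset L_p=L$ by primitive sublattices. Each $L_i/L_{i-1}$ is a stable lattice multiplied by a number $\beta_i$, and $\beta_1<\dots<\beta_p$. The stable lattices of a given rank form a compact set, which is closed under duality. A lattice on its boundary, among those of covolume one, has a proper nonzero primitive sublattice $F$ such that $F$ and the quotient are stable. For every primitive $F\subset L$, we have $\rho_s(L)\le\rho_s(F)\rho_s(L/F)$.

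\item[(F2)] (\cite[Section 4]{RS}.) A stable lattice $\Gamma$ of rank $k$ satisfies $\mu\big(10(\log k+2)V(\Gamma)\big)\ge2/3$.

\item[(F3)] (\cite[Sections 3 and 4]{RS}, which uses \cite{Bobkov}.) For $r>0$, the function $\Gamma\mapsto\mu(rV(\Gamma))$ is continuous. If $\Gamma\subset\R^k$ is a local minimum among lattices of covolume one, then $\mu(rV(\Gamma))\ge\mu(rAV(\Gamma))$ for every $A\in SL(k)$.

\item[(F4)] (Regular $M$-ellipsoids, \cite[Chapter 7]{Pisier}.) For every symmetric convex body $V\subset\R^k$ there is a centered ellipsoid $\mathcal E$ with the following property. For all $T\ge1$, the body $V$ is covered by $e^{Ck/T}$ translates of $T\mathcal E$, and $\mathcal E$ is covered by $e^{Ck/T}$ translates of $TV$.

\item[(F5)] (The $\ell$-position with Urysohn's inequality, \cite[Chapters 1--3]{Pisier}.) Let $W\subset\R^k$ be a symmetric convex body at Banach--Mazur distance at most $d$ from the ball. Then some $A\in SL(k)$ satisfies
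$$\int\|x\|_{AW}\,d\mu(x)\le C\log(1+d)\,\Vol(W)^{-1/k}.$$
\end{enumerate}

We list the numbers $\beta_i$ of (F1), each repeated according to the rank of $L_i/L_{i-1}$, as $h_1\ge\dots\ge h_n$. We call them the \emph{heights} of $L$. Their product is $\det L$.

The next lemma is a reverse Minkowski inequality with no logarithm of the rank. Its proof is the induction of Ref.~\cite{RS}, combined with a truncation of the Voronoi cell in the style of Milman's isomorphic symmetrization. We include it as a tool, with no claim of priority. See Ref.~\cite{LRR} for recent work on such inequalities.

\begin{lem}\label{RM}
If $L$ has heights $h_1,\dots,h_n$, then for every $s>0$,
$$\log\rho_s(L)\le\sum_{j=1}^n\Big[\log^+\frac s{h_j}+C\exp\Big(-c\max\Big\{\frac s{h_j},\frac{h_j}s\Big\}\Big)\Big].$$
This holds in every rank $n\ge1$.
\end{lem}

\begin{proof}
We first prove that there are absolute constants $C_1,C_2\ge2$ such that every stable lattice $\Gamma$ of rank $k$, with cell $V$, satisfies
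\begin{equation}\label{cell}
\mu(rV)\ge e^{-C_1k/T}\qquad\text{for }T\ge2\text{ and }r=C_2\log T .
\end{equation}
We fix $T$ and use induction on $k$.

Let $k<T$. Since $\lambda(\Gamma)\ge1$, the cell contains $B(0,1/2)$. For $C_2$ large, $rV$ thus contains $10(\log k+2)V+B(0,\log T)$. By (F2) and Gaussian concentration,
$$\mu(rV)\ge1-e^{-\pi\log^2T}\ge1-T^{-2}\ge e^{-1/T}.$$

Let $k\ge T$. By compactness, we may assume that $\Gamma$ minimizes $\mu(rV)$ among stable lattices of rank $k$. Suppose that $\Gamma$ is on the boundary, and take $F$ as in (F1). The set $V(F)\times V(\Gamma/F)$ is a fundamental domain of $\Gamma$. The Voronoi cell contains a shortest point of each coset, so
$$\mu(rV)\ge\mu(rV(F))\,\mu(rV(\Gamma/F)),$$
and the induction hypothesis gives~\eqref{cell}.

Otherwise $\Gamma$ is a local minimum, and (F3) applies. Take $\mathcal E$ from (F4) and define
$$W=(V\cap T\mathcal E)+T^{-1}\mathcal E .$$
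Then $T^{-1}\mathcal E\subset W\subset2T\mathcal E$, and $W$ is covered by $e^{Ck/T}$ translates of $2V$. By the Brunn--Minkowski inequality, the volume of $V\cap(x+T\mathcal E)$ is largest at $x=0$. Since $\Vol(V)=1$, the covering in (F4) gives $\Vol(W)\ge e^{-Ck}$. By (F5) and Markov's inequality, if $C_2$ is large, then some $A\in SL(k)$ satisfies $\mu(\frac r2AW)\ge1/2$. Translating a symmetric convex body does not increase its Gaussian measure. Hence
$$\mu(rV)\ge\mu(rAV)\ge\tfrac12e^{-Ck/T}\ge e^{-(C+1)k/T}.$$
This proves~\eqref{cell}.

For $r\ge r_1=C_2\log2$, Eq.~\eqref{cell} reads $\mu(rV)\ge\exp(-Cke^{-cr})$. The same bound holds for $1\le r\le r_1$ with a larger $C$, since $\mu(rV)\ge(r/r_1)^k\mu(r_1V)$. As in Ref.~\cite{CDLP}, the symmetry of $V$ gives
$$1=\sum_{x\in\Gamma}\mu(rx+rV)\ge\rho_{1/r}(\Gamma)\,\mu(rV).$$
Thus $\log\rho_s(\Gamma)\le Cke^{-c/s}$ for $s\le1$. For $s\ge1$, Poisson summation gives $\rho_s(\Gamma)=s^k\rho_{1/s}(\Gamma^*)$, and the dual lattice $\Gamma^*$ is stable. So $\log\rho_s(\Gamma)\le k\log s+Cke^{-cs}$. We apply these two bounds to the quotients of the canonical filtration and multiply them, using (F1).
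\end{proof}

\begin{proof}[Proof of Proposition~\ref{crowddense}]
Write $\lambda=\lambda(L)$. Let $F\ne L$ belong to the canonical filtration, and let $j=\dim F^\perp$. The heights of $L/F$ are $h_1,\dots,h_j$. For $x\ge1$, Lemma~\ref{RM} with $s=h_j/x$ gives
$$\delta n(j/n)^4\le\log N_F\le\frac{4\pi\lambda^2}{s^2}+\log\rho_s(L/F)\le\frac{4\pi\lambda^2x^2}{h_j^2}+Cje^{-cx}.$$
Choose $x=C'\log(2n/(\delta j))$, with $C'$ so large that the last term is at most half of the left-hand side. Since $x\le C(n/j)\log(2/\delta)$, we obtain
\begin{equation}\label{heights}
h_j\le b\,\frac\lambda{\sqrt n}\Big(\frac nj\Big)^3,\qquad b=\frac{C\log(2/\delta)}{\sqrt\delta}.
\end{equation}
This holds for every index $i$. Indeed, the largest $j$ with $h_j=h_i$ comes from the filtration, and the right-hand side decreases with the index.

We multiply the inequalities~\eqref{heights} and use $n^n/n!\le e^n$. This gives $1\le e^3b\lambda/\sqrt n$, which is part (a).

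For part (b), Minkowski's bound $\lambda\le\sqrt n$ gives $h_j\le b(n/j)^3$. We use $\sum_j\log h_j=0$ in Lemma~\ref{RM}, and compare a decreasing sum with an integral:
$$\frac1n\log\rho_s(L)-\log s\le\int_0^\infty\Big[\log^+\frac b{sy^3}+Ce^{-csy^3/b}\Big]dy=C\,(b/s)^{1/3}.$$
Take $s=R/\sqrt e$, so that $\pi R^2r_n^2/s^2=n/2$. The number of $v\in L$ with $|v|\le Rr_n$ is then at most
$$e^{n/2}\rho_s(L)\le R^n\exp\big(Cn(b/R)^{1/3}\big).$$
This is at most $e^{\eta n}R^n$ when $R\ge R_0=\max\{1,Cb/\eta^3\}$.
\end{proof}

\section{Expansion of the Hessian}\label{appB}

In this appendix we normalize $\lambda(L)=1$. We first replace the objective by a Lipschitz function that involves finitely many vectors. Define
$$S=\{w\in L:\ 0<|w|\le5/4\},\qquad\varphi(M)=\log\max\Big\{\frac12,\ \min_{w\in S}|Mw|\Big\},\qquad\Psi(A)=\E\varphi(YA).$$
A volume argument gives $\#S<4^n$. Let $v\in S$ be the vector that minimizes $|Yv|$. It is almost surely unique up to sign, and the sign plays no role below. Set
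$$z=\frac{Yv}{|Yv|^2}\,\mathbf 1_{\{|Yv|>1/2\}},\qquad\xi=Y^Tz ,$$
so that $|z|\le2$. We write $D_X\Psi(A)=\frac d{ds}\big|_{s=0}\Psi(Ae^{sX})$.

\begin{lem}\label{trunc}
For matrices $X,X'$ and symmetric $H$, we have
\begin{align}
\langle\nabla\Phi_t(L),X\rangle&=D_X\Psi(I)-\frac{\tr X}n+O(e^{-cn}\|X\|_F),\label{t1}\\
\nabla^2\Phi_t(L)[H]&=D_H^2\Psi(I)+O(e^{-cn}\|H\|_F^2),\label{t2}
\end{align}
and
\begin{equation}\label{t3}
D_X\Psi(I)=\E\langle\xi,Xv\rangle,\qquad D_{X'}D_X\Psi(I)=\E\big[\langle\Sigma,X'\rangle\langle\xi,Xv\rangle\big].
\end{equation}
\end{lem}

\begin{proof}
Let $\phi(M)=\log\lambda(ML)-\varphi(M)$. Up to a term that does not depend on $A$,
$$\Phi_t(AL)=\Psi(A)+\E\phi(YA)-\tfrac1n\log|\det A| .$$
If $\|tZ\|\le1/10$, then $0.9\le\lambda(YL)\le1.1$, while $|w|>5/4$ implies $|Yw|>1.1$. So $\phi(Y)=0$ on this event. In general, $|\phi(Y)|\le C(1+\log^+\|Y\|+\log^+\|Y^{-1}\|)$. By Eq.~\eqref{tails} and H\"older's inequality, the $L^2$ norm of $\phi(Y)$ is at most $t^{-C}e^{-c/t^2}$. Lemma~\ref{score} and the bound $t^{-2}\ge n$ now give Eqs.~\eqref{t1} and~\eqref{t2}.

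The function $\varphi$ is Lipschitz, so dominated convergence gives $D_X\Psi(A)=\E[(D_X\varphi)(YA)]$. Almost surely, $(D_X\varphi)(Y)=\langle\xi,Xv\rangle$, which is $O(\|Y\|)$. This is the first formula in~\eqref{t3}. The second follows by applying Lemma~\ref{score} to $D_X\varphi$.
\end{proof}

The next lemma is the main estimate. Its error term depends only on the number of short vectors of $L/F$, however many short vectors of $L$ lie above each of them.

\begin{lem}\label{key}
Let $F\subset L$ be primitive with $j=\dim F^\perp\ge1$, and let $\Pi$ be the orthogonal projection onto $F^\perp$. Let $\mathcal T_F$ be the trace of $\nabla^2\Phi_t(L)$ on the space of symmetric matrices $H$ with $H=\Pi H\Pi$. Then
$$\Big|\mathcal T_F-(j-1)\langle\nabla\Phi_t(L),\Pi\rangle-\frac{j(j-1)}n\Big|\le\frac Ct\sqrt{\log N_F}+e^{-cn}.$$
\end{lem}

\begin{proof}
Let $e_1,\dots,e_j$ be an orthonormal basis of $F^\perp$, and let $E_{ab}=e_ae_b^T$. Let $H$ and $J$ run over orthonormal bases of the symmetric and the antisymmetric matrices supported on $F^\perp$. We have
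$$\sum_{a,b}E_{ab}\otimes E_{ba}=\sum_HH\otimes H-\sum_JJ\otimes J .$$
For orthogonal $O$, we have $\varphi(YO)=\varphi(O^TYO)$, and $O^TYO$ has the law of $Y$. So $\Psi$ is constant on the orthogonal group, and $D_J^2\Psi(I)=0$. Put
$$u=\Pi v,\qquad G=\langle\xi,u\rangle=\langle Yu,z\rangle .$$
Eq.~\eqref{t3} gives
\begin{equation}\label{casimir}
D_\Pi\Psi(I)=\E G,\qquad\sum_HD_H^2\Psi(I)=\sum_{a,b}D_{E_{ab}}D_{E_{ba}}\Psi(I)=\E\langle u,\Sigma\Pi\xi\rangle .
\end{equation}
By Eqs.~\eqref{t1} and~\eqref{t2}, it suffices to show that
\begin{equation}\label{goal}
\E|\mathcal R|\le\frac Ct\sqrt{\log N_F},\qquad\text{where }\mathcal R=\langle u,\Sigma\Pi\xi\rangle-(j-1)G .
\end{equation}

If $u=0$, then $\mathcal R=0$. Otherwise, the definition of $\Sigma$ gives
$$\langle u,\Sigma\Pi\xi\rangle=\frac1t\sum_{i=1}^j\langle Yu,Ze_i\rangle\langle Ye_i,z\rangle-nG$$
for any orthonormal basis of $F^\perp$. We choose a basis that depends only on $u$, with $e_1=u/|u|$. We write $g_i=Ze_i$, so that $Ye_i=e_i+tg_i$. The term with $i=1$ equals $(t^{-1}\langle g_1,e_1\rangle+|g_1|^2)\,G$. Therefore
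\begin{equation}\label{remainder}
\begin{aligned}
\mathcal R={}&\Big(\frac{\langle g_1,e_1\rangle}t+|g_1|^2-n\Big)\langle Yu,z\rangle+\frac1t\sum_{i=2}^j\langle Yu,g_i\rangle\langle e_i,z\rangle\\
&+\sum_{i=2}^j\Big(\langle Yu,g_i\rangle\langle g_i,z\rangle-\langle Yu,z\rangle\Big).
\end{aligned}
\end{equation}

Now fix a deterministic vector $u\in\Pi S\setminus\{0\}$. Let $v_u$ minimize $|Yw|$ among the $w\in S$ with $\Pi w=u$. Define $z_u$ from $v_u$ as $z$ was defined from $v$, and let $\mathcal R_u$ be the right-hand side of~\eqref{remainder} with $z_u$ in place of $z$. On the event $\Pi v=u$, we have $v=v_u$ and $\mathcal R=\mathcal R_u$ almost surely.

All the competitors for $v_u$ lie in $\operatorname{span}F+\R u$. Hence $Yu$ and $z_u$ depend only on the restriction of $Z$ to this subspace. The vectors $e_2,\dots,e_j$ are orthogonal to it, so $g_2,\dots,g_j$ are independent of $(Yu,z_u)$. We can then bound the three terms of $\mathcal R_u$ as follows.
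\begin{itemize}
\item In the first term, $\langle g_1,e_1\rangle$ is standard normal, $|g_1|^2$ is a $\chi^2_n$ variable, and $|\langle Yu,z_u\rangle|\le|Yu|\,|z_u|$.
\item Given $(Yu,z_u)$, the second term is centered normal, with standard deviation at most $t^{-1}|Yu|\,|z_u|$.
\item Given $(Yu,z_u)$, the third term is a sum of $j-1$ independent centered variables, each with subexponential norm at most $C|Yu|\,|z_u|$.
\end{itemize}
Since $|Yu|\,|z_u|\le3\|Y\|$ and $\sqrt n\le1/t$, Bernstein's inequality gives
$$\PP\Big(|\mathcal R_u|>C\|Y\|\big(t^{-1}\sqrt x+x\big)\Big)\le Ce^{-x}\qquad\text{for all }x>0 .$$

Let $N=\#(\Pi S\cup\{0\})$, so that $N\le\min\{N_F,4^n\}$. If $N=1$, then $\mathcal R=0$. Otherwise, a union bound shows that $\max_u|\mathcal R_u|/\|Y\|$ has $L^2$ norm at most
$$C\big(t^{-1}\sqrt{\log N}+\log N\big)\le Ct^{-1}\sqrt{\log N}.$$
Finally, $|\mathcal R|\le\max_u|\mathcal R_u|$ and $\E\|Y\|^2\le C$. The Cauchy--Schwarz inequality gives~\eqref{goal}.
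\end{proof}

\begin{proof}[Proof of Proposition~\ref{maxcrowd}]
Let $L$ be almost maximal, and let $F$, $j$ and $\Pi$ be as in Lemma~\ref{key}. Condition~\eqref{almost} gives
$$|\langle\nabla\Phi_t(L),\Pi\rangle|\le\frac j{10n},\qquad\mathcal T_F\le\frac{j(j+1)}{20n}.$$
If $N_F=1$, then $\Pi v=0$ always. Eqs.~\eqref{t1} and~\eqref{t3} then give $\langle\nabla\Phi_t(L),\Pi\rangle=-j/n+O(e^{-cn})$, which is impossible. So $N_F\ge2$, and this proves~\eqref{crowded} for $j=1$.

For $j\ge2$ we have $j+1\le3(j-1)$, and hence
$$\mathcal T_F-(j-1)\langle\nabla\Phi_t(L),\Pi\rangle\le\frac{j(j-1)}{4n}.$$
Lemma~\ref{key} now yields
$$\frac Ct\sqrt{\log N_F}\ge\frac{3j(j-1)}{4n}-e^{-cn}\ge\frac{j^2}{4n}.$$
Since $t^2=\eps^2/n$, we conclude that $\log N_F\ge c\,\eps^2n\,(j/n)^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Proposition~\ref{maxcrowd}, an almost maximal lattice is $\delta$-crowded with $\delta=c\eps^2$. This property and the Hermite invariant are unchanged by dilation. Proposition~\ref{crowddense}(a) therefore gives Inequality~\eqref{bound}.
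\end{proof}

\end{document}
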